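# The Exact Reach of Cramér–Rao and Weinstein–Weiss Bounds on Bayesian Bregman Risk in Rank-One Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weinstein–Weiss family of lower bounds contains the exact Bayesian risk, but only through a test function built from the optimal estimator. This paper determines what the family achieves when its cost, the total size of the elementary test functions used, is limited. The model is a rank-one matrix or tensor formed from $n$ i.i.d. variables on $[0,1]$. It is observed in Gaussian, Poisson, binomial or other natural exponential family noise, with a weak signal in each entry, and the loss is a separable Bregman divergence. As $n\to\infty$, bounds of Cramér–Rao type with arbitrarily slowly growing cost reach the risk at the *largest* fixed point of state evolution. Outside a countable set of signal strengths, no bound of cost at most $e^{cn}$ does better, even with derivatives of order $cn$ and arbitrary deterministic test points. The bounds are therefore asymptotically exact when this fixed point is the unique maximizer of the replica potential. When it is not a maximizer, they can miss the minimum mean squared error by an arbitrarily large factor.

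## I. Introduction

Many lower bounds on a Bayesian risk come from a test function $\psi(X,Y)$ with $\mathbb E[\psi|Y]=0$. This is the Weinstein–Weiss (WW) family [1]. It includes the Bayesian Cramér–Rao (CR), Bhattacharyya, Bobrovsky–Zakai and Weiss–Weinstein bounds [2], together with weighted and generalized versions [3], [4]. Dytso, Fauß and Poor [5] extended the family from the minimum mean squared error (MMSE) to Bregman divergences (BDs). They showed that the resulting CR bound has the correct order in two scalar examples.

The supremum over all test functions equals the risk. However, the maximizer involves $\mathbb E[X|Y]$, which is the quantity that a bound is meant to avoid. This paper asks how much can be obtained from scores, higher derivatives and test points at a limited cost. We answer the question exactly for rank-one estimation in high dimension.

In that model, a scalar map called state evolution may have several fixed points. The one that maximizes the replica potential gives the MMSE [6], [7]. For matrices in Gaussian noise, the smallest one gives the error of the best constant-degree polynomial estimators [8]; see [9] for recent related work. We prove that the largest one gives the best lower bound of subexponential cost. To our knowledge, no exact limit of this kind was known for the WW family.

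Statistical physics predicts that the largest fixed point describes a metastable cluster of the posterior around the signal [10]. The closest rigorous works relate such clusters to slow dynamics on sparse graphs [11], and establish them in spherical and Ising spin glasses of large order [12], [13]. Here the cluster is located exactly, for every tensor order and for discrete and continuous priors. The converse uses the Franz–Parisi potential [14], its upper bound from [15], the Guerra–Talagrand interpolation [16], [17], and Lindeberg universality [18], [19]. Achievability rests on a cavity induction for functions that depend only weakly on the signal, together with the pinning idea of [20].

The paper is organized as follows:

- Section II defines the order and the cost of a WW bound.
- Section III states the main result, Theorem 1, and compares the best bound with the true risk.
- Section IV constructs test functions that reach the limit.
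- Section V proves the exponential converse.

*Notation.* For $x,x'\in[0,1]^n$, the overlap is $\rho(x,x')=x^Tx'/n$. The letter $Z$ denotes a standard Gaussian variable or vector. Positive constants $c,C$ do not depend on $n$ and may change between lines. Limits are taken as $n\to\infty$ unless stated otherwise.

## II. Bayesian Bregman Risk and the Weinstein–Weiss Family

### A. A Variational Representation

Let $\phi:\mathbb R\to(-\infty,\infty]$ be closed, convex and finite on $[0,1]$. Examples are $u^2$ and the Poisson generator $u\log u$. For $X\in[0,1]^n$, set

$$R_\phi(X|Y)=\sum_{i=1}^n\mathbb E\big[\phi(X_i)-\phi(\mathbb E[X_i|Y])\big].$$

For differentiable $\phi$, this is the smallest risk under the BD $\ell_\phi(u,v)=\phi(u)-\phi(v)-\phi'(v)(u-v)$, summed over coordinates [21].

**Lemma 1.** *(Variational Representation.)*

$$R_\phi(X|Y)=\max_{\psi:\ \mathbb E[\psi|Y]=0}\ \sum_{i=1}^n\mathbb E[\phi(X_i)-\phi(X_i-\psi_i)].\tag{1}$$

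*Proof.* Jensen's inequality gives $\mathbb E\phi(X_i-\psi_i)\ge\mathbb E\phi(\mathbb E[X_i|Y])$. Equality holds for $\psi=X-\mathbb E[X|Y]$. ∎

This elementary duality is in the spirit of [22] and takes the place of the representation in [5]. For $\phi(u)=u^2$, optimizing the scale of $\psi$ gives the classical WW quotient $(\mathbb E[X^T\psi])^2/\mathbb E\|\psi\|^2$.

### B. Order and Cost of a Bound

Suppose that $X$ has a pdf or a pmf, and let $f(x,y)$ be the joint density.

**Definition 1.** *(Elementary Test Functions.)* These are $\mathbb R^n$-valued functions of two kinds.

1. A *local* function of order $|S|$, where $S\subseteq\{1,\dots,n\}$, satisfies $\mathbb E[\psi|Y,X_{S^c}]=0$. Its energy is $\mathbb E\|\psi\|^2$.

2. A *test-point* function, for a deterministic $h\in\mathbb R^n$, has the form
$$\psi(x,y)=V(x,y)-V(x-h,y)\frac{f(x-h,y)}{f(x,y)},$$
where $V(x,y)=0$ unless $f(x,y)f(x+h,y)>0$. Its energy is the sum of the second moments of its two terms, namely $\mathbb E[\|V\|^2(1+1/L_h)]$ with $L_h=f(X+h,Y)/f(X,Y)$.

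A change of variables shows that a test-point function of finite energy satisfies

$$\mathbb E[\psi^TG(X,Y)]=\mathbb E\big[V^T\big(G(X,Y)-G(X+h,Y)\big)\big]\tag{2}$$

for every bounded $G$. Hence both kinds are admissible in (1).

Under the usual regularity conditions, the score terms $\partial_kf/f$ and their weighted versions $\partial_k(Vf)/f$ are local of order one. Bhattacharyya terms with $D$ derivatives have order at most $D$. A constant $V$ gives the Bobrovsky–Zakai function, and $V\propto L_h^s$ gives the Weiss–Weinstein function.

**Definition 2.** *(Best Bound of Order $D$ and Cost $K$.)* Let $B_\phi(D,K)$ be the supremum of the objective in (1) over finite sums $\psi=\sum_j\psi^{(j)}$ of elementary functions whose local terms have order at most $D$ and which satisfy

$$\frac1n\sum_j\sqrt{\operatorname{energy}(\psi^{(j)})}\le K.$$

For example, a fixed multiple of the score has bounded cost when the Fisher information per coordinate is bounded. No computational restriction is placed on the individual terms.

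## III. The Best Bound for the Rank-One Model

### A. The Model

Let $X_1,\dots,X_n$ be i.i.d. with a non-degenerate law $P_X$ on $[0,1]$ that has a pdf or a pmf. Fix an integer $p\ge2$ and a signal strength $\lambda>0$. For $e\in\{1,\dots,n\}^p$, put

$$x_e=x_{e_1}\cdots x_{e_p},\qquad \gamma=\frac{\lambda}{p\,n^{p-1}}.$$

Let $\nu$ be a fixed law with mean zero and variance one whose cumulant generating function $\kappa$ is finite near zero. Given $X=x$, the observations $Y_e$ are independent with laws

$$e^{\theta_e(x)y-\kappa(\theta_e(x))}\nu(dy),\qquad \kappa'(\theta_e(x))=\sqrt\gamma\,x_e.\tag{3}$$

This is well defined for large $n$, and $\theta_e(x)=\sqrt\gamma x_e+O(\gamma)$ uniformly. After standardization, (3) includes:

- Gaussian noise, $Y_e=\sqrt\gamma X_e+Z_e$;
- Poisson counts with mean $b+aX_e$, where $\gamma=a^2/b$;
- binomial counts with $k$ trials and success probability $b+aX_e$, where $\gamma=ka^2/(b(1-b))$.

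In the last two cases the background $b>0$ is fixed and $a\to0$. This regime differs from that of the scalar examples in [5].

Define the scalar quantities

$$\hat X_s=\mathbb E[X_1|\sqrt sX_1+Z],\qquad g(s)=\mathbb E\hat X_s^2,\qquad r_\phi(s)=\mathbb E[\phi(X_1)-\phi(\hat X_s)].$$

The function $g$ is real analytic for $s>0$, and $g'(s)=\mathbb E[\operatorname{Var}(X_1|\sqrt sX_1+Z)^2]$ [23]. The *state evolution map* is

$$F(q)=g(\eta(q)),\qquad \eta(q)=\lambda q^{p-1},\qquad 0\le q\le1.$$

It is continuous and increasing, with $F(0)>0$ and $F(1)<1$. Let $q_+$ be its largest fixed point, and put $s_+=\eta(q_+)$. Then

$$F(u)<u\ \text{ for }u>q_+,\qquad F'(q_+)\le1.\tag{4}$$

### B. Main Result

**Theorem 1.** *(Exact Limit of the WW Family.)* Consider model (3), with $\phi$ as in Section II.

1. For every sequence $K_n\to\infty$,
$$\liminf\frac1nB_\phi(1,K_n)\ge r_\phi(s_+).$$

2. Suppose that $F'(q_+)\ne1$. There is a constant $c>0$, depending only on $(P_X,p,\lambda,\nu)$, such that
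$$\lim\frac1nB_\phi(D_n,K_n)=r_\phi(s_+)$$
whenever $1\le D_n\le cn$, $K_n\to\infty$ and $K_n\le e^{cn}$.

*Proof.* See Sections IV and V. ∎

**Remark 1.** The condition in part 2 excludes at most countably many $\lambda$. Indeed, $F'(q_+)=1$ makes $\lambda$ a critical value of the non-constant analytic function $s/g(s)^{p-1}$.

### C. Comparing the Best Bound and the Risk

Put $\xi(q)=\lambda q^p/p$ and $\tau(q)=q\eta(q)-\xi(q)$. The *replica potential* is

$$\Phi(q)=\Lambda(\eta(q))-\tfrac12\tau(q),\qquad \Lambda(s)=\mathbb E\log\int e^{(sX_1+\sqrt sZ)x-sx^2/2}P_X(dx).$$

Since $\Lambda'=g/2$,

$$\Phi'(q)=\tfrac12\eta'(q)\big(F(q)-q\big).\tag{5}$$

**Corollary 1.** *(Tightness and Its Failure.)*

1. If $q_+$ is the unique maximizer of $\Phi$ on $[0,1]$, then $R_\phi(X|Y)-B_\phi(1,K_n)=o(n)$ for every $K_n\to\infty$.

2. Suppose that the largest maximizer $q_*$ is smaller than $q_+$, and that $\phi(u)-\alpha u^2$ is convex on $[0,1]$ for some $\alpha>0$. Under the conditions of Theorem 1, part 2,
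$$\liminf\frac1n\big(R_\phi(X|Y)-B_\phi(D_n,K_n)\big)\ge\alpha(q_+-q_*).$$

*Proof.* See Appendix C. ∎

**Example.** *(An Unbounded Ratio.)* Take $p=2$ and a Bernoulli$(\beta)$ prior. After $n\to\infty$, let $\beta\to0$, choosing $\lambda$ outside the exceptional set so that $\lambda\beta/\log(1/\beta)\to3$.

Given $X_1=1$, the posterior odds in the scalar channel are $\frac{\beta}{1-\beta}e^{s/2+\sqrt sZ}$. Hence $F(\beta u)/\beta\to\mathbf 1\{u>2/3\}$ for $u\ne2/3$. Since $F\le\beta$, it follows that $q_+=\beta(1-o(1))$. By (5), uniformly for $u\in[0,1]$,

$$\frac{2}{\lambda\beta^2}\big(\Phi(\beta u)-\Phi(0)\big)\to\left(u-\tfrac23\right)_+-\tfrac12u^2.$$

The limit is negative for $u>0$, so $q_*=o(\beta)$. Thus the MMSE per coordinate is $\beta(1-o(1))$, and estimation is essentially impossible. Yet the best bound in Theorem 1 equals $\beta-q_+=o(\beta)$.

## IV. Achievability

It suffices to prove Theorem 1 for $\phi$ that is smooth on $\mathbb R$. Indeed, a smoothed maximum of finitely many supporting lines, shifted down slightly, gives a smooth convex $\phi_\epsilon\le\phi$ that is within $\epsilon$ of $\phi$ on $[0,1]$. Then $B_\phi\le B_{\phi_\epsilon}+n\epsilon$ and $|r_\phi-r_{\phi_\epsilon}|\le\epsilon$. The test function constructed below evaluates $\phi$ only on $[0,1]$.

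On $L^2$ of the law of $(X,Y)$, define

$$\mathsf E_kG=\mathbb E[G|Y,(X_j)_{j\ne k}],\qquad \mathsf L=\sum_{k=1}^n(\mathsf I-\mathsf E_k),\qquad \mathcal E(G)=\mathbb E[G\,\mathsf LG]=\sum_{k=1}^n\mathbb E(G-\mathsf E_kG)^2.$$

The self-adjoint semigroup $e^{-t\mathsf L}$ is that of the Gibbs sampler, which resamples each coordinate at rate one.

**Definition 3.** *(Slow Functions.)* A sequence of functions $G(X,Y)\in[0,1]$ is *slow* if $\mathcal E(G)\to0$.

Every estimator is slow, but a slow function may also depend on $X$. The next result limits the benefit of this dependence.

**Proposition 1.** *(Risk of Slow Functions.)* Fix $d\ge1$ and a continuous loss $l$ on $[0,1]^d\times[0,1]$. Let $b_l(s)$ be its Bayes risk when $X_1,\dots,X_d$ are observed through the independent channels $\sqrt sX_j+Z_j$. Every slow sequence satisfies

$$\liminf\mathbb E\,l(X_1,\dots,X_d,G)\ge b_l(s_+).$$

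*Proof.* See Appendix A. ∎

Let $M(X,Y)\in[0,1]^n$ satisfy $\max_i\mathcal E(M_i)\to0$. By symmetry, Proposition 1 applies to the coordinate with the smallest loss. Thus, for smooth convex $\phi$,

$$\liminf\frac1n\sum_i\mathbb E\,\ell_\phi(X_i,M_i)\ge r_\phi(s_+).\tag{6}$$

*Proof of Theorem 1, part 1.* Let $T=4K_n^2$ and define

$$M_i=(\mathsf I+T\mathsf L)^{-1}X_i,\qquad \psi=X-M=\sum_{k=1}^nT(\mathsf I-\mathsf E_k)M.\tag{7}$$

The resolvent equals $\int_0^\infty e^{-t}e^{-tT\mathsf L}dt$, so $M_i\in[0,1]$. Since $v/(1+Tv)^2\le1/(4T)$ for $v\ge0$, the spectral theorem gives $\mathcal E(M_i)\le1/(4T)$.

Each of the $n$ terms of $\psi$ is local of order one, and their energies sum to at most $nT/4$. By the Cauchy–Schwarz inequality, the cost is at most $\sqrt T/2=K_n$. Finally,

$$\mathbb E[\phi(X_i)-\phi(M_i)]=\mathbb E\,\ell_\phi(X_i,M_i)+T\sum_k\mathbb E\operatorname{Cov}\big(\phi'(M_i),M_i\,\big|\,Y,(X_j)_{j\ne k}\big).$$

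The covariances are non-negative because $\phi'$ is non-decreasing. The claim follows from (6). ∎

**Remark 2.** The vector $M$ is the mean state of the Gibbs sampler started at $X$ and run for an exponential time of mean $T$. The bound can therefore be simulated, and it is valid without any mixing assumption. Starting a sampler at a simulated signal is also the idea of [24].

For fixed $n$, the kernel of $\mathsf L$ consists of the functions of $Y$, since the likelihood is positive. Hence $M\to\mathbb E[X|Y]$ as $T\to\infty$, and some limit on the cost is necessary in Theorem 1.

**Lemma 2.** *(From Squared Loss to Every BD.)* Suppose that $M$ is as in (6) and that $\limsup\frac1n\mathbb E\|X-M\|^2\le\mathbb EX_1^2-q_+$. Then $\frac1n\sum_i\mathbb E\,\ell_\phi(X_i,M_i)\to r_\phi(s_+)$ for every smooth convex $\phi$.

*Proof.* Choose $C$ so that $Cu^2-\phi(u)$ is convex on $[0,1]$. Apply (6) to this function and to $\phi$. The two losses sum to $C$ times the squared loss, and the two lower bounds sum to $C(\mathbb EX_1^2-q_+)$. Both bounds must therefore be attained. ∎

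## V. The Converse

We construct a function $M(X,Y)$ that has risk $r_\phi(s_+)$ per coordinate and is almost orthogonal to every elementary test function of order at most $cn$. Write $q=q_+$, and let

$$\mathcal Z(dx)=\exp\Big(\sum_e\big[\theta_e(x)Y_e-\kappa(\theta_e(x))\big]\Big)P_X^{\otimes n}(dx)$$

be the unnormalized posterior. Put $A_{m,\epsilon}=\{x:|\rho(x,X)-m|\le\epsilon\}$ and $D_u=\{(x^1,x^2):|\rho(x^1,x^2)-u|\le1/n\}$.

**Proposition 2.** *(Posterior Mass Near the Signal.)* For every $\epsilon\in(0,1)$ and all large $n$, the following hold with probability at least $1-e^{-c(\epsilon)n}$, simultaneously for all $m,u\in\{0,1/n,\dots,1\}$ with $u\ge q$:

$$\tfrac1n\log\mathcal Z(A_{m,1/n})\le\Phi(m)+\epsilon,\tag{8}$$

$$\tfrac1n\log\mathcal Z(A_{q,\epsilon})\ge\Phi(q)-\epsilon,\tag{9}$$

$$\tfrac1n\log\mathcal Z^{\otimes2}(A_{q,\epsilon}^2\cap D_u)\le2\Phi(q)-2(u-F(u))^2+C\epsilon.\tag{10}$$

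The constant $C$ does not depend on $\epsilon$.

*Proof.* See Appendix B. ∎

Note that (9) holds even when $q$ does not maximize $\Phi$.

*Proof of Theorem 1, part 2.* Since $F'(q)<1$, equations (4) and (5) give a $\delta\in(0,q/4)$ such that $\Phi$ is strictly increasing on $[q-4\delta,q]$ and strictly decreasing on $[q,1]$.

For $x\in[0,1]^n$, let $M(x,Y)$ be the mean of the posterior conditioned on the cap $\{x':\rho(x',x)\ge q-2\delta\}$. Set $M=0$ if the cap has no mass.

*Stability.* If $\|x-X\|\le\delta\sqrt n$, then the caps of $x$ and $X$ differ only within the shell $q-3\delta\le\rho(x',X)\le q-\delta$. By (8) and (9) with a small fixed $\epsilon$, this shell has exponentially less mass than the cap of $X$. Therefore, with probability at least $1-e^{-cn}$,

$$\sup_{x:\ \|x-X\|\le\delta\sqrt n}\|M(x,Y)-M(X,Y)\|\le e^{-cn}.\tag{11}$$

Comparing $X$ with the vector obtained by setting its $k$th coordinate to zero shows that $\max_i\mathcal E(M_i)\to0$.

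*Risk.* Let $x^1,x^2$ be independent draws from the posterior conditioned on the cap of $X$. By (8) and (9), $\rho(x^1,X)\to q$ in probability. By (4), (9) and (10), also $(\rho(x^1,x^2)-q)_+\to0$ in probability. Hence

$$\tfrac1n\mathbb E\|X-M\|^2=\mathbb EX_1^2-2\mathbb E\rho(x^1,X)+\mathbb E\rho(x^1,x^2)\le\mathbb EX_1^2-q+o(1).$$

Thus Lemma 2 applies to $M$.

*Orthogonality.* Put $G=(\phi'(M_i))_{i\le n}$. We claim that there is a $c_1>0$, independent of $\phi$, such that for large $n$

$$|\mathbb E[\psi^TG]|\le e^{-c_1n}\sqrt{\operatorname{energy}(\psi)}\tag{12}$$

for every test-point function and every local function of order at most $\delta^2n$.

For a local function, subtract from $G$ its value with $X_S$ set to zero. This leaves $\mathbb E[\psi^TG]$ unchanged, and (12) follows from (11) and the Cauchy–Schwarz inequality.

For a test-point function, (2) gives

$$|\mathbb E[\psi^TG]|^2\le\operatorname{energy}(\psi)\ \mathbb E\Big[\frac{L_h}{1+L_h}\|G(X,Y)-G(X+h,Y)\|^2\Big].$$

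If $\|h\|\le\delta\sqrt n$, then (11) applies again. Otherwise, the last expectation is at most $Cn\,\mathbb E\sqrt{L_h}$. In turn, $\mathbb E\sqrt{L_h}$ is at most the largest Bhattacharyya coefficient between the laws of $Y$ under $x$ and $x'=x+h$, with both points in $[0,1]^n$. Expanding $\kappa$ shows that this coefficient equals

$$\exp\Big(-\frac n8\big[\xi(\rho(x,x))+\xi(\rho(x',x'))-2\xi(\rho(x,x'))\big]+O(n\sqrt\gamma)\Big).$$

The mean of $\rho(x,x)$ and $\rho(x',x')$ exceeds $\rho(x,x')$ by at least $\delta^2/2$. Since $\xi$ is convex and superadditive on $[0,1]$, the bracket is at least $2\xi(\delta^2/2)$. This proves (12).

*Conclusion.* By convexity,

$$\phi(X_i)-\phi(X_i-\psi_i)\le\ell_\phi(X_i,M_i)+\phi'(M_i)\psi_i.$$

Sum over $i$, and apply Lemma 2 and (12). For $D_n\le\delta^2n$, this gives

$$\tfrac1nB_\phi(D_n,K_n)\le r_\phi(s_+)+o(1)+K_ne^{-c_1n}.$$

Together with part 1, this proves the theorem for any $c<\min(c_1,\delta^2)$. ∎

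## VI. Conclusion

In the rank-one model, the best WW bound has a single limit for all costs between a slowly growing sequence and $e^{cn}$, apart from countably many signal strengths. Test functions of CR type already reach this limit, for all the separable BDs considered at once. Higher derivatives and test points give no improvement to first order in $n$.

The converse concerns the family in Definition 2 and does not restrict other methods, such as bounds based on mutual information. Signed or unbounded priors and the exceptional signal strengths are not treated.

## Appendix A: Proof of Proposition 1

In this appendix we allow any sequence of models with $p\gamma n^{p-1}\to\lambda$. This class is preserved when finitely many coordinates are deleted. Let $\chi=X_1\cdots X_d$. For $q\in[0,1]$, let $\mathcal S(q)$ be the statement that

$$\limsup\big(2\mathbb E[\chi G]-\mathbb EG^2\big)\le q^d$$

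for every such sequence of models, every $d$ and every slow $G$. The statement $\mathcal S(1)$ is trivial. We prove that $\mathcal S(q)$ implies

$$\liminf\mathbb E\,l(X_1,\dots,X_d,G)\ge b_l(\eta(q))\tag{13}$$

for all $d$, $l$ and slow $G$.

For $l(\omega,v)=v^2-2v\prod_j\omega_j$ we have $b_l(s)=-g(s)^d$, so (13) gives $\mathcal S(F(q))$. The iterates of $F$ started at $1$ decrease to $q_+$. Hence $\mathcal S(q_+)$ holds, and (13) at $q_+$ is the proposition.

*Step 1: The overlap after a long run.* Run the Gibbs sampler from $X$ for any time $t=t_n\to\infty$, obtaining $X(t)$. Let $X'$ be a conditionally independent copy of $X$ given $(Y,X(t))$.

The function $G_t=e^{-t\mathsf L}\chi$ is slow, because $\mathcal E(G_t)\le1/t$. Reversibility, symmetry of the coordinates and the inequality $\mathbb EG_t^2\le\mathbb E[\chi G_t]$ give

$$\mathbb E\rho(X,X')^d=\mathbb EG_t^2+o(1)\le2\mathbb E[\chi G_t]-\mathbb EG_t^2+o(1)\le q^d+o(1).$$

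Since $d$ is arbitrary, Markov's inequality yields a sequence $\epsilon_n\to0$ with

$$\mathbb P(\rho(X,X')>q+\epsilon_n)\le\epsilon_n.\tag{14}$$

*Step 2: Removing $d$ coordinates.* Fix $d$ and a slow $G$. Let $I$ be the set of tuples $e$ containing an index at most $d$, so that $\gamma|I|=O(1)$. Write $\tilde X=(X_j)_{j>d}$ and $\tilde Y=(Y_e)_{e\notin I}$.

Let $\mathbb Q$ be the law under which $Y_I$ is replaced by i.i.d. samples from $\nu$, independent of everything else. Then

$$\frac{d\mathbb P}{d\mathbb Q}=w=e^H,\qquad H=\sum_{e\in I}\big[\theta_e(X)Y_e-\kappa(\theta_e(X))\big].$$

Both $\mathbb E_{\mathbb Q}w^2$ and $\mathbb E_{\mathbb Q}H^2$ are bounded. Define $\mathsf E_k^{\mathbb Q}$ and $\mathcal E_{\mathbb Q}$ using $\mathbb Q$. Setting $X_k$ to zero changes $H$ by a variable whose second moment under $\mathbb Q$ is at most $C\gamma|\{e\in I:k\in e\}|$. Summing over $k$ gives $\mathcal E_{\mathbb Q}(H)\le C$.

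Choose $b_n\to\infty$ with $e^{2b_n}\mathcal E(G)\to0$, and put $\zeta=\min\{1,(2+H/b_n)_+\}$. We have

$$\zeta G-(\mathsf E_kG)(\mathsf E_k^{\mathbb Q}\zeta)=\zeta(G-\mathsf E_kG)+(\mathsf E_kG)(\zeta-\mathsf E_k^{\mathbb Q}\zeta).$$

The term subtracted on the left does not depend on $X_k$. Also, $\zeta^2\le e^{2b_n}w$, and $\zeta$ is a $1/b_n$-Lipschitz function of $H$. Therefore

$$\mathcal E_{\mathbb Q}(\zeta G)\le2e^{2b_n}\mathcal E(G)+2\mathcal E_{\mathbb Q}(H)/b_n^2\to0,\qquad \mathbb Q(\zeta\ne1)\to0.$$

Choose $t\to\infty$ with $t\,\mathcal E_{\mathbb Q}(\zeta G)\to0$. Let $U$ be the state at time $t$ of the $\mathbb Q$-Gibbs sampler started at $X$. Then

$$\mathbb E_{\mathbb Q}\big((\zeta G)(X,Y)-(\zeta G)(U,Y)\big)^2\le2t\,\mathcal E_{\mathbb Q}(\zeta G)\to0.$$

By stationarity, $G(X,Y)-G(U,Y)\to0$ in $\mathbb Q$-probability. Generate $U$ by the same kernel under $\mathbb P$. Since $\mathbb E_{\mathbb Q}w^2$ is bounded, the convergence also holds in $\mathbb P$-probability.

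This kernel does not use $Y_I$. It runs the Gibbs sampler of the smaller model $(\tilde X,\tilde Y)$ and independently refreshes the first $d$ coordinates from the prior. All $d$ are refreshed with probability at least $1-de^{-t}$. It therefore suffices to prove (13) for randomized estimators based on $(\tilde Y,\tilde X(t),Y_I)$.

*Step 3: Concentrating the overlap.* We give the estimator additional observations. Each consists of a uniformly random position $j>d$ and a Bernoulli$(X_j)$ bit. Let $\mathcal G_k$ be generated by $\tilde Y$, $\tilde X(t)$ and the first $k$ of these. Let $v_k^2$ be the average of $\operatorname{Cov}(X_i,X_j|\mathcal G_k)^2$ over $i,j>d$.

Linear regression on the next bit shows that it lowers the expected average conditional variance by at least $\mathbb Ev_k^2$. Hence, for every integer $J$, some $k<J$ has $\mathbb Ev_k^2\le1/J$. For this $k$, let $\mu$ be the law of $\tilde X$ given $\mathcal G_k$. Expanding the square gives

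$$\operatorname{Var}_{\mu\otimes\mu}(\rho)\le v_k^2+2v_k.$$

Let $\mu_0$ be the conditional law before the bits are revealed. Given the positions, a bit pattern of probability $\pi$ produces a law $\mu\le\mu_0/\pi$. Thus, for any event $E$,

$$\pi\,\mu^{\otimes2}(E)\le\min\{\pi,\mu_0^{\otimes2}(E)/\pi\}\le\mu_0^{\otimes2}(E)^{1/2}.$$

Summing over patterns and applying (14) to the smaller model gives $\mathbb E\mu^{\otimes2}(\rho>q+\epsilon_n)\le2^J\sqrt{\epsilon_n}$. Let $J\to\infty$ slowly. Then, in probability,

$$\operatorname{Var}_{\mu\otimes\mu}(\rho)\to0,\qquad s:=\iint\eta(\rho)\,d\mu\,d\mu\le\eta(q)+o(1).\tag{15}$$

*Step 4: The limiting channel.* The vector $(X_1,\dots,X_d)$ is independent of $(\tilde X,\mathcal G_k)$. Given its value $\omega$ and $\mathcal G_k$, the density of $Y_I$ with respect to $\nu^{\otimes I}$ is $\bar w_\omega=\int w(\omega,z,\cdot)\,\mu(dz)$.

Let $I_j$ consist of the tuples with exactly one entry at most $d$, that entry being $j$. For $e\in I_j$, write $x_e=\omega_jz_e$ and $\bar z_e=\int z_e\,d\mu$. The remaining tuples in $I$ number $O(n^{p-2})$.

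Let $\tilde w_\omega$ be the product density with natural parameters $\sqrt\gamma\,\omega_j\bar z_e$ on $I_j$ and zero elsewhere. Two product densities whose parameter vectors $\theta,\theta'$ have entries $O(\sqrt\gamma)$ have inner product $\exp(\theta^T\theta'+O(\sqrt\gamma))$ in $L^2(\nu^{\otimes I})$. Moreover, $\gamma\sum_{e\in I_j}z_ez'_e=\eta(\rho(z,z'))+o(1)$. Consequently,

$$\|\bar w_\omega-\tilde w_\omega\|_2^2=\iint e^{\|\omega\|^2\eta(\rho)}d\mu\,d\mu-2\int e^{\|\omega\|^2\int\eta(\rho(z,z'))\mu(dz')}\mu(dz)+e^{\|\omega\|^2s}+o(1).$$

By (15), this tends to zero in probability, uniformly in $\omega$. Furthermore,

$$\tilde w_\omega=e^{\omega^TS-s\|\omega\|^2/2+o(1)},\qquad S_j=\sqrt\gamma\sum_{e\in I_j}\bar z_eY_e.$$

The Bayes risk given $\mathcal G_k$ therefore differs by $o(1)$, in probability, from

$$\mathbb E_\nu\min_{v\in[0,1]}\int l(\omega,v)\,e^{\omega^TS-s\|\omega\|^2/2}P_X^{\otimes d}(d\omega).\tag{16}$$

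Under $\nu^{\otimes I}$, the $S_j$ are independent, have variance $s+o(1)$, and have bounded exponential moments of each fixed order. Their coefficients are at most $\sqrt\gamma$. The central limit theorem shows that (16) equals $b_l(s)+o(1)$, uniformly in $\mu$. Since $b_l$ is continuous and non-increasing, (15) gives (13). ∎

## Appendix B: Proof of Proposition 2

*Step 1: Reduction to Gaussian noise.* Condition on $X$. The variables $W_e=Y_e-\sqrt\gamma X_e$ are independent and centered. They have variance $1+O(\sqrt\gamma)$ and a uniformly bounded exponential moment. Uniformly in $x$, the exponent of $\mathcal Z$ equals

$$\sum_e\theta_e(x)W_e+n\xi(\rho(x,X))-\tfrac n2\xi(\rho(x,x))+O(n\sqrt\gamma).$$

Consider the log mass of any set of positive prior measure, in one or two copies of $x$. Replace $\theta_e(x)W_e$ by $\sqrt\gamma x_eZ_e$, one tuple at a time. A third-order Taylor expansion shows that each replacement changes the expectation by $O(\gamma^{3/2})$. The total change is $O(n\sqrt\gamma)=o(n)$.

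The log mass is also $C\sqrt\gamma$-Lipschitz in each $W_e$. Its martingale differences $\Delta_e$ therefore satisfy $\mathbb E[e^{v\Delta_e}|\text{past}]\le e^{Cv^2\gamma}$ for $|v|\le1$. Hence a deviation of $\epsilon n$ from the mean has probability at most $2e^{-c\epsilon^2n}$. The Gaussian log masses below obey the same bound by Gaussian concentration.

The empirical law of $X$ lies in any fixed weak neighborhood of $P_X$, except with exponentially small probability. It thus suffices to prove (8)–(10) in expectation, with $o(1)$ in place of the additive $\epsilon$ in (8) and (9), for Gaussian noise and any deterministic sequence $X$ whose empirical law converges to $P_X$. The single-coordinate log integrals below are uniformly Lipschitz in $X_i$. Their empirical averages therefore converge uniformly in the other parameters.

For a centered Gaussian process $A$, write $A^\sharp(x)=A(x)-\frac12\mathbb EA(x)^2$. Let $N(x)=\sqrt\gamma\sum_eZ_ex_e$, whose covariance is $n\xi(\rho(x,x'))$. For $m,t\in[0,1]$, define

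$$H_t^m(x)=\Big(\sqrt t\,N(x)+\sqrt{(1-t)\eta(m)}\,Z^Tx\Big)^\sharp+\eta(m)X^Tx,\qquad f_m(t)=\frac1n\mathbb E\log\int e^{H_t^m}dP_X^{\otimes n},$$

where $Z$ is independent of $N$. We use the identity

$$\xi(r)-\eta(m)r=\ell_\xi(r,m)-\tau(m),\qquad 0\le\ell_\xi(r,m)\le C(r-m)^2,\tag{17}$$

valid for $r,m\in[0,1]$. It shows that, for every $m$, the Gaussian version of the exponent of $\mathcal Z$ is

$$H_1^m(x)-n\tau(m)+n\,\ell_\xi(\rho(x,X),m).\tag{18}$$

*Step 2: One copy.* Let $\langle\cdot\rangle$ denote the average over independent draws $x^1,x^2$ from the measure proportional to $e^{H_t^m}dP_X^{\otimes n}$, and put $\rho_{12}=\rho(x^1,x^2)$. Gaussian integration by parts and (17) give

$$f_m'(t)=\tfrac12\tau(m)-\tfrac12\mathbb E\langle\ell_\xi(\rho_{12},m)\rangle,\qquad f_m(0)=\Lambda(\eta(m))+o(1).\tag{19}$$

Thus $f_m(1)-\tau(m)\le\Phi(m)+o(1)$. Together with (18), this proves (8).

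*Step 3: Two copies.* From now on, $q=q_+$ and $s=s_+$. Let $\hat x(h)$ be the mean of the measure proportional to $e^{hx-sx^2/2}P_X(dx)$. Put $a=(1-t)s+t\eta(u)$, and define

$$\Gamma_t(u)=\begin{cases}g(a),&u\ge q,\\ \mathbb E[\hat x(sX_1+N_1)\,\hat x(sX_1+N_2)],&u<q.\end{cases}$$

In this formula $X_1\sim P_X$, and $(N_1,N_2)$ is an independent centered Gaussian pair with variances $s$ and covariance $a$. We claim that, uniformly in $t,u\in[0,1]$,

$$\frac1n\mathbb E\log\int_{D_u}e^{H_t^q(x^1)+H_t^q(x^2)}dP_X^{\otimes2n}\le2\Lambda(s)+t\tau(q)-2(\Gamma_t(u)-u)^2+o(1).\tag{20}$$

We may assume that $D_u$ has positive measure. Set

$$Q_0=\begin{pmatrix}q&q\wedge u\\q\wedge u&q\end{pmatrix},\qquad Q_1=\begin{pmatrix}q\vee u&u\\u&q\vee u\end{pmatrix}.$$

Independently for each $i$, take a centered Gaussian pair $(V_i^1,V_i^2)$ with covariances $t\eta(Q_0^{jk})$. Also take an independent centered Gaussian $V_i'$ with variance $\Delta=t(\eta(u)-\eta(q\wedge u))$. Inside the bracket defining $H_t^q(x^j)$, replace $\sqrt tN(x^j)$ by

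$$\sqrt{\alpha t}\,N(x^j)+\sqrt{1-\alpha}\,(V^j+V')^Tx^j,\qquad 0\le\alpha\le1.$$

Let $\mathcal I_\alpha$ be the resulting integral over $D_u$. Put $J(\alpha)=\frac2n\mathbb E\log\mathbb E'\mathcal I_\alpha^{1/2}$, where $\mathbb E'$ integrates over $V'$ only. Then $J(1)$ is the left side of (20).

For two pairs $(x^1,x^2)$ and $(\tilde x^1,\tilde x^2)$, write

$$C_Q=\sum_{j,k=1}^2\big[\xi(\rho(x^j,\tilde x^k))-\eta(Q^{jk})\rho(x^j,\tilde x^k)\big].$$

Gaussian integration by parts gives

$$J'(\alpha)=t\,\mathbb E\langle\xi(\rho_{12})-\eta(u)\rho_{12}\rangle-\frac t4\mathbb E\langle C_{Q_1}\rangle_{\rm same}-\frac t4\mathbb E\langle C_{Q_0}\rangle_{\rm ind}.$$

In these averages, $V'$ is drawn with weight $\mathcal I_\alpha^{1/2}/\mathbb E'\mathcal I_\alpha^{1/2}$, and each pair is then drawn from the normalized integrand. The two pairs share $V'$ in the second term and use independent copies of it in the third. The terms involving $\rho(x^j,x^j)$ are canceled by the $\sharp$ correction. By (17) and the constraint $D_u$,

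$$J'(\alpha)\le-t\tau(u)+\frac t4\sum_{j,k}\big[\tau(Q_0^{jk})+\tau(Q_1^{jk})\big]+o(1)=t\tau(q)+o(1).$$

At $\alpha=0$, use $\mathbf 1_{D_u}\le e^{nv(\rho_{12}-u)+|v|}$ with $|v|\le4$. The integral then factorizes over coordinates, giving $J(0)\le j(v)-vu+o(1)$. Here $j(v)$ is the single-coordinate expression with the additional factor $e^{vx^1x^2}$, averaged over $P_X$. Its second derivative is at most a variance of $x^1x^2\in[0,1]$, so $j''\le1/4$.

If $\Delta=0$, then $j(0)=2\Lambda(s)$ and $j'(0)=\Gamma_t(u)$ directly. If $\Delta>0$, the two copies have the same field. The square root then cancels the square, and $\mathbb E'e^{V'x-\Delta x^2/2}=1$ gives $j(0)=2\Lambda(s)$. The weighted law of $V'$ is the predictive law of a further observation $\Delta X_1+\sqrt\Delta Z$. Hence $j'(0)=g(s+\Delta)=\Gamma_t(u)$. In both cases, the choice $v=4(u-\Gamma_t(u))$ proves (20).

At $t=1$ and $u\ge q$, we have $\Gamma_1(u)=F(u)$. Thus (17), (18) and (20) prove (10).

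*Step 4: The lower bound.* We first show that

$$|\Gamma_t(u)-u|\ge(1-t)q^{p-2}|u-q|.\tag{21}$$

For $u\ge q$, write $a=\eta(u')$ with $q\le u'\le u$. By (4), $\Gamma_t(u)=F(u')\le u'$. Also,

$$u-u'\ge\frac{\eta(u)-a}{\eta'(1)}\ge(1-t)\frac{\eta'(q)}{\eta'(1)}(u-q),$$

which gives (21) in this case.

For $u<q$, the Hermite expansion, conditionally on $X_1$, shows that $\Gamma_t(u)$ is a power series in $a\in[0,s]$ with non-negative coefficients. At $a=s$, its value is $q$ and its derivative is $\mathbb E[\hat x'(sX_1+\sqrt sZ)^2]=g'(s)$. Convexity and (4) give

$$\Gamma_t(u)\ge q-g'(s)(s-a)\ge q-tF'(q)(q-u)\ge q-t(q-u).$$

This completes the proof of (21).

Let $d_n(t)=\Lambda(s)+t\tau(q)/2-f_q(t)$. By (19),

$$d_n(0)=o(1),\qquad 0\le d_n'(t)\le C\,\mathbb E\langle(\rho_{12}-q)^2\rangle\le C.$$

Fix $t_0<1$. For $t\le t_0$, apply (20), (21) and concentration to the $n+1$ grid values of $u$. With probability $1-o(1)$, all of them satisfy

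$$\tfrac1n\log\langle\mathbf 1_{D_u}\rangle\le2d_n(t)-c(t_0)(u-q)^2+o(1).$$

It follows that $\mathbb E\langle(\rho_{12}-q)^2\rangle\le C(t_0)d_n(t)+o(1)$, uniformly for $t\le t_0$. Grönwall's inequality gives $d_n(t_0)\to0$. Since $d_n'$ is bounded, letting $t_0\uparrow1$ yields

$$f_q(1)\to\Lambda(s)+\tfrac12\tau(q).\tag{22}$$

Finally, add $vX^Tx$ to $H_t^q$. The derivative formula in (19) is unchanged, and the value at $t=0$ is at most $\Lambda(s)+vq+v^2/8+o(1)$. Take $v=\pm4\epsilon$. This shows that the normalized expected log mass of $e^{H_1^q}$ on each of the sets $\{\pm(\rho(x,X)-q)>\epsilon\}$ is at most

$$\Lambda(s)+\tfrac12\tau(q)-2\epsilon^2+o(1).$$

By concentration, (22) remains true when the integral is restricted to $A_{q,\epsilon}$. Since $\ell_\xi\ge0$, equation (18) proves (9). ∎

## Appendix C: Proof of Corollary 1

We locate the MMSE by the argument of [15], [19]. In Gaussian noise, observe the tensor at strength $t\lambda$ together with scalar channels of strength $(1-t)\eta(m)$. At $t=0$, the normalized expected log mass is $\Lambda(\eta(m))$. Its derivative is

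$$\tfrac12\mathbb E\langle\xi(\rho(x,X))-\eta(m)\rho(x,X)\rangle\ge-\tfrac12\tau(m),$$

where the brackets now denote the posterior average. At $t=1$ it is therefore at least $\Phi(m)$, for every $m$.

The expected Gaussian log mass given $X$ has bounded differences in the $X_i$. Step 1 of Appendix B then gives $\frac1n\log\mathcal Z([0,1]^n)\ge\max\Phi-o(1)$ in probability, for every noise in (3). By (8), the posterior overlap with $X$ concentrates near the maximizers of $\Phi$. Also,

$$\tfrac1n\operatorname{mmse}(X|Y)=\mathbb EX_1^2-\mathbb E\langle\rho(x,X)\rangle.\tag{23}$$

In part 1, (23) tends to $\mathbb EX_1^2-q_+$. Lemma 2 with $M=\mathbb E[X|Y]$ gives $R_\phi(X|Y)/n\to r_\phi(s_+)$ for smooth $\phi$, and approximation extends this to general $\phi$. The claim follows from Theorem 1, part 1, and $B_\phi\le R_\phi$.

In part 2, (23) is at least $\mathbb EX_1^2-q_*-o(1)$. Apply Theorem 1, part 1, to $\phi(u)-\alpha u^2$, extended by $+\infty$ outside $[0,1]$. Since the risk is linear in $\phi$,

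$$\liminf\tfrac1nR_\phi(X|Y)\ge r_\phi(s_+)+\alpha(q_+-q_*).$$

Theorem 1, part 2, completes the proof. ∎
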